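\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\be}{\mathbf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Strong optimal controls for the stochastic heat equation\\
with dynamical boundary conditions:\\
the sharp order of degeneracy of the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the boundary control of a one-dimensional semilinear stochastic heat
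equation whose boundary values solve stochastic differential equations.
Bonaccorsi, Confortola and Mastrogiacomo solved this problem in the weak
formulation, for regular costs. We ask when there is an optimal control adapted
to the driving noise. We keep their assumptions on the equation and suppose that
the boundary noise is non-degenerate. The interior noise coefficient may vanish,
but its modulus is at least $\rho(\xi)$, where $1/\rho$ is in weak $L^2$, and in
$L^2$ near the endpoints. For a bounded control set, Borel costs of polynomial
growth and any Borel minimizer of the Hamiltonian, the closed loop equation then
has a pathwise unique strong solution from every initial state, and this
solution is optimal. The permitted order of vanishing is sharp. For the linear
equation with interior noise coefficient $|\xi-\xi_0|^\alpha$, $0<\xi_0<1$,
strong optimal controls exist for all such costs if and only if $\alpha\le1/2$.

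\medskip\noindent
\emph{Keywords}: dynamical boundary conditions, optimal feedback, degenerate
noise, pathwise uniqueness.
\end{abstract}

\section{Setting of the problem}

Consider a rod whose endpoints store heat and exchange it with the interior.
Noise acts on the whole rod, while the controller acts only on the endpoints.
For $t\in[t_0,T]$, $\xi\in(0,1)$ and $i=0,1$, the temperature satisfies
\begin{equation}\label{model}
\begin{cases}
\partial_tu(t,\xi)=\partial_\xi^2u(t,\xi)+f(t,\xi,u(t,\xi))
  +g(t,\xi,u(t,\xi))\,\dot B(t,\xi),\\
\partial_tu(t,i)=-b_iu(t,i)+(-1)^i\partial_\xi u(t,i)
  +h_i(t)\,[z_i(t)+\dot V_i(t)].
\end{cases}
\end{equation}
Here $b_0,b_1>0$ and $z=(z_0,z_1)$ is the control. The space-time white noise
$\dot B$ and the Brownian motions $V_0,V_1$ are independent. This is the model
of Bonaccorsi, Confortola and Mastrogiacomo \cite{BCM}, and we keep their
hypotheses on the coefficients.

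\begin{assumption}\label{A}
The functions $f,g,h_0,h_1$ are bounded and Borel. Moreover, $f$ and $g$ are
$C^1$ in the last variable, with uniformly bounded derivatives.
\end{assumption}

We identify the state space $L^2(0,1)\times\R^2$ with
\[
\cX=L^2([0,1],m),\qquad m=d\xi+\delta_0+\delta_1 .
\]
Its norm is $|\cdot|$, and $\|\cdot\|_p$ is the norm of $L^p(m)$. The operator
$A$ has domain $H^2(0,1)$, with boundary values given by continuity, and
\[
Ax=x''\ \text{ on }(0,1),\qquad Ax(i)=(-1)^ix'(i)-b_ix(i).
\]
Let $F(t,x)$ equal $f(t,\cdot,x(\cdot))$ on $(0,1)$ and $0$ at the endpoints.
Let $G(t,x)$ be multiplication by $g(t,\cdot,x(\cdot))$ on $(0,1)$ and by
$h_i(t)$ at $i$. Finally, let $Pz=z_01_{\{0\}}+z_11_{\{1\}}$ and
$h=\operatorname{diag}(h_0,h_1)$, so that $GP=Ph$. Then \eqref{model} reads
\begin{equation}\label{state}
dX_t=[AX_t+F(t,X_t)]\,dt+G(t,X_t)\,[Pz_t\,dt+dW_t],\qquad X_{t_0}=x,
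\end{equation}
where $W$ is a cylindrical Wiener process on $\cX$. Solutions are always mild,
adapted and continuous.

A \emph{basis} is a filtered probability space, satisfying the usual conditions,
together with such a process $W$. An \emph{admissible control} on a basis is a
predictable process $z$ with values in a given set $\cZ\subset\R^2$. We write
$X^z$ for the corresponding solution. The cost of $z$ and the Hamiltonian are
\begin{gather}
J(t_0,x,z)=\E\int_{t_0}^T\lambda(t,X^z_t,z_t)\,dt+\E\,\phi(X^z_T),\notag\\
\psi(t,x,p)=\inf_{z\in\cZ}\{\lambda(t,x,z)+\ip{p}{Pz}\}.\label{ham}
\end{gather}
If $R_{s,t}$ denotes the transition operators of \eqref{state} with $z=0$, the
mild form of the Hamilton--Jacobi--Bellman equation is
\begin{equation}\label{hjb}
v(t,x)=R_{t,T}\phi(x)+\int_t^T
R_{t,s}\big[\psi(s,\cdot,G(s,\cdot)\nabla v(s,\cdot))\big](x)\,ds .
\end{equation}

The main theorem of \cite{BCM} rests on the theory of Fuhrman and Tessitore
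\cite{FT1}. It assumes that $\cZ$ is bounded, that $\lambda$ is locally
Lipschitz in $x$, that $\phi$ and $\psi$ are continuously G\^ateaux
differentiable, all with polynomial bounds, and that the minimizer in
\eqref{ham} is unique. It gives an optimal feedback control in the \emph{weak}
formulation, in which the basis is part of the solution. Such a control need not
be determined by the noise. We call a control or a solution \emph{strong} if it
is adapted to the augmented filtration of $W$.

Our purpose is to find how much interior noise is needed for a strong optimal
control to exist. The following condition allows $g$ to vanish.

\begin{assumption}\label{B}
There is a Borel function $\rho:[0,1]\to[0,\infty)$ with
$|g(t,\xi,u)|\ge\rho(\xi)$ for $0<\xi<1$ and $|h_i(t)|\ge\rho(i)>0$, such that
for some $K>0$ and $a\in(0,1/2)$:
\begin{enumerate}
\item[(i)] $m\{\rho<\varepsilon\}\le K\varepsilon^2$ for all $\varepsilon>0$;
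\item[(ii)] $\rho^{-2}$ is integrable on $[0,a]\cup[1-a,1]$.
\end{enumerate}
\end{assumption}

Conditions (i) and (ii) hold whenever $1/\rho\in L^2(m)$. They also allow
interior zeros of order exactly $1/2$. We require no continuity of the costs and
no uniqueness of the minimizer.

\begin{assumption}\label{C}
The set $\cZ$ is bounded and Borel. The functions $\lambda,\phi$ are Borel, and
$|\lambda(t,x,z)|+|\phi(x)|\le K(1+|x|)^q$ for some $K,q\ge0$. There is a Borel
map $\Gamma:[0,T]\times\cX\times\cX\to\cZ$ attaining the infimum in \eqref{ham}.
\end{assumption}

By measurable selection, $\Gamma$ exists if $\cZ$ is compact and $\lambda$ is
continuous in $z$. In particular, finite control sets are allowed.

\begin{theorem}\label{main}
Let Assumptions \ref{A}, \ref{B} and \ref{C} hold. Then \eqref{hjb} has a unique
solution $v$ in the class of Proposition \ref{kolm}. Set
\[
\bar\beta(t,y)=\Gamma\big(t,y,G(t,y)\nabla v(t,y)\big),\qquad t<T.
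\]
For every $t_0\in[0,T)$, every $x\in\cX$ and every basis, the following hold.
\begin{enumerate}
\item[(i)] The closed loop equation
\[
d\bar X_t=[A\bar X_t+F(t,\bar X_t)]\,dt
+G(t,\bar X_t)\,[P\bar\beta(t,\bar X_t)\,dt+dW_t],\qquad\bar X_{t_0}=x,
\]
has exactly one solution, and this solution is strong.
\item[(ii)] Every admissible control satisfies $J(t_0,x,z)\ge v(t_0,x)$.
Equality holds for the strong control $\bar z_t=\bar\beta(t,\bar X_t)$. If the
minimizer in \eqref{ham} is unique, then $\bar z$ is the only optimal control,
up to $dt\otimes\PP$-null sets.
\item[(iii)] There are $C,\kappa>0$, independent of $x$ and of the basis, such
that every admissible control satisfies
\[
\E\sup_{t_0\le t\le T}\|X^z_t-\bar X_t\|_\infty^2\le
C\Big(\E\int_{t_0}^T|z_t-\bar\beta(t,X^z_t)|^2\,dt\Big)^{\kappa}.
\]
\end{enumerate}
\end{theorem}

No lower bound on the noise is imposed in \cite{BCM}. The next theorem shows
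that strong optimal controls require one, even for the costs considered there.
A single zero of order larger than $1/2$ can destroy them.

\begin{theorem}\label{counter}
Let $f=0$, and let $g=g(\xi)$ be bounded and Borel. Suppose that either
\begin{enumerate}
\item[(a)] $h_0=h_1=1$ and $|g(\xi)|\le K|\xi-\xi_0|^\alpha$ for some $K>0$,
$\xi_0\in[0,1]$ and $\alpha>1/2$; or
\item[(b)] $h_0=1$ and $h_1=0$.
\end{enumerate}
Take $t_0=0$, $\cZ=[-1,1]^2$ and $\phi=0$, and fix $x\in\cX$. There is a bounded
running cost $\lambda\ge0$, satisfying both Assumption \ref{C} and the
hypotheses of \cite{BCM}, for which the infimum of $J(0,x,z)$ over strong
controls is $0$ and is not attained by any strong control.
\end{theorem}

\begin{corollary}\label{sharp}
Let $f=0$, $h_0=h_1=1$ and $g=|\xi-\xi_0|^\alpha$, with $0<\xi_0<1$ and
$\alpha>0$. A strong optimal control exists for all initial data and all
$(\cZ,\lambda,\phi)$ satisfying Assumption \ref{C} if and only if
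$\alpha\le1/2$.
\end{corollary}

If $\xi_0$ is an endpoint, the two theorems give the same answer for every
$\alpha\ne1/2$. We do not settle the case of an endpoint zero of order exactly
$1/2$.

Several works go beyond the hypotheses of \cite{BCM,FT1}. In the weak
formulation, Fuhrman and Tessitore treated non-differentiable costs when $G$ has
a bounded inverse \cite{FT2}, and Lipschitz data by means of generalized
gradients \cite{FT3}. A maximum principle for dynamical boundary conditions is
proved in \cite{BZ}. Strong feedback synthesis in Hilbert spaces has been
obtained from $C^{1,1}$ regularity of the value function \cite{dFSW}, and from
partial smoothing together with a Lipschitz minimizer \cite{BdF}. Our feedbacks
are only Borel.

Part (i) of Theorem \ref{main} is therefore a result of the type of
Veretennikov's theorem \cite{Ver}. The closest published work that we know is by
Da Prato, Flandoli, Priola and R\"ockner \cite{DFPR}. They treat bounded Borel
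drifts for $G=I$ and almost every initial state. The results of \cite{Wang} and
\cite{ABGS} cover every initial state, but require Dini and H\"older continuous
drifts, respectively. These papers allow drifts in all directions of the state
space. Our irregular drift acts only on the boundary, and we use this to handle
a multiplicative noise which has no bounded inverse.

The exponent $1/2$ can be explained as follows. The average of the temperature
over an interval of length $\varepsilon$ at $\xi_0$ receives noise with variance
of order $\varepsilon^{2\alpha-1}$ per unit time. Its response to a boundary
input does not vanish as $\varepsilon\to0$. For $\alpha>1/2$, a feedback can
therefore read earlier inputs accurately enough to amplify them. For $\alpha=1/2$,
combining many scales gives only a logarithmic gain in accuracy. We show that
this gain is cancelled by the damping of the input on its way to $\xi_0$.

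Some ingredients of the proofs come from earlier work. Solving a Kolmogorov
equation with the drift as datum goes back to Zvonkin and Veretennikov, and
interpolation between two solutions is used in \cite{DFPR}. The dyadic splitting
in Lemma \ref{dyadic} is in the spirit of L\^e's stochastic sewing lemma
\cite{Le}. The passage from an equation without strong solutions, such as
Tsirelson's \cite{Tsi}, to a control problem without strong optimizers appears
in \cite{WZ}. Our random multiscale feedback is in the spirit of the
finite-dimensional counterexamples of Hess-Childs and Rowan \cite{HR}.

Section 2 contains deterministic estimates. In Section 3 we solve \eqref{hjb}
and the state equation with a Borel feedback. The results above are proved in
Section 4.

\section{Semigroup properties}

By \cite[Section 2]{BCM}, $A$ is self-adjoint with compact resolvent, and $-A$
is associated with the closed form
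\[
\mathcal E(x)=\int_0^1|x'|^2\,d\xi+b_0x(0)^2+b_1x(1)^2,\qquad x\in H^1(0,1).
\]
To measure decay away from the boundary, we use the weights
\[
w_\mu(\xi)=e^{-\mu\xi}+e^{-\mu(1-\xi)},\qquad\mu\ge0 .
\]

\begin{lemma}\label{kernel}
For $0<s\le T$, the operator $e^{sA}$ has a symmetric kernel $\pi_s$ with
respect to $m$, with $0\le\pi_s\le Cs^{-1/2}$ and
$\int\pi_s(\xi,\cdot)\,dm\le1$. If $w\in D(A)$ and $Aw\le\mu^2w$, then
$e^{sA}w\le e^{\mu^2s}w$. In particular,
\begin{equation}\label{weight}
e^{sA}w_\mu\le e^{\mu^2s}w_\mu,\qquad
\int\pi_s(\xi,\cdot)^2w_\mu\,dm\le Cs^{-1/2}e^{\mu^2s}w_\mu(\xi),
\end{equation}
with $C$ independent of $\mu$.
\end{lemma}

\begin{proof}
The form does not increase under $x\mapsto0\vee x\wedge1$, so the semigroup is
sub-Markovian by the Beurling--Deny criterion \cite[Chapter 2]{Ouh}. For
$y=e^{sA}x$, the spectral theorem gives $\mathcal E(y)\le|x|^2/s$. Hence
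\[
\|y\|_\infty^2\le|y|^2+2|y|\,\mathcal E(y)^{1/2}\le Cs^{-1/2}|x|^2 .
\]
By duality and the semigroup law, $e^{sA}$ maps $L^1$ into $L^\infty$ with norm
at most $Cs^{-1/2}$. This proves the first assertion.

The second follows because
$\frac d{ds}(e^{-\mu^2s}e^{sA}w)=e^{-\mu^2s}e^{sA}(A-\mu^2)w\le0$. It applies to
$w_\mu$, since $w_\mu''=\mu^2w_\mu$ and $w_\mu'(0)\le0\le w_\mu'(1)$.
\end{proof}

Writing $M_y$ for multiplication by $y\in\cX$, we obtain from the kernel bounds
\begin{equation}\label{HS}
|e^{sA}y|^2\le Cs^{-1/2}\|y\|_1^2,\qquad
\|e^{sA}M_y\|_{HS}^2\le Cs^{-1/2}|y|^2 .
\end{equation}

The response to a boundary input is controlled by the primitive of the input.

\begin{lemma}\label{input}
Let $\gamma:[0,T]\to\R^2$ be Lipschitz with $\gamma_0=0$, and let
$\Xi_t=\int_0^te^{(t-s)A}P\dot\gamma_s\,ds$. For every $\mu\ge0$,
\[
\Xi_t(\xi)^2\le9\,e^{\mu^2t}w_\mu(\xi)\sup_{s\le t}e^{-\mu^2s}|\gamma_s|^2 .
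\]
\end{lemma}

\begin{proof}
Put $\mathcal K(s)=P^*e^{sA}P$. Expanding in an orthonormal basis $(e_j)$ of
eigenvectors of $A$, we get
$\int_0^\infty\|\mathcal K'(s)\|\,ds\le\sum_j|P^*e_j|^2=2$. The boundary values
of $\Xi$ therefore satisfy
\[
|P^*\Xi_t|=\Big|\gamma_t+\int_0^t\mathcal K'(t-s)\gamma_s\,ds\Big|
\le3\sup_{s\le t}|\gamma_s| .
\]
Since $\|e^{sA}\|_{\cX\to H^1}\le Cs^{-1/2}$, the function $\Xi$ is continuous on
$[0,T]\times[0,1]$. It vanishes at time $0$ and solves the heat equation in the
interior, so $\Xi^2$ is a subsolution. The function $e^{\mu^2s}w_\mu(\xi)$ solves
the heat equation and is at least $e^{\mu^2s}$ at the endpoints. The maximum
principle on $[0,t]\times[0,1]$ gives the claim.
\end{proof}

The last estimate of this section is needed only for Theorem \ref{counter}. We
write $\be=1_{\{0\}}\in\cX$.

\begin{lemma}\label{twosided}
For all sufficiently small $s>0$,
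\[
e^{-6/s}\le e^{sA}\be\le1\ \text{ on }[0,1],\qquad
(e^{sA}\be)(\xi)\le e^{-\xi^2/(4s)}\ \text{ for }\xi\ge2s .
\]
\end{lemma}

\begin{proof}
The bound by $1$ follows from Lemma \ref{kernel}. For $\mu\ge1$, let
\[
w(\xi)=\cosh\mu(1-\xi)+(\mu+b_1/\mu)\sinh\mu(1-\xi).
\]
Then $1\le w\le w(0)$, $w'\le-\mu w$ and $(\mu^2-A)w=c_\mu\be$, where
$c_\mu=(\mu^2+b_0)w(0)-w'(0)>0$. Since $\be\le w/w(0)$, Lemma \ref{kernel} gives
$(e^{sA}\be)(\xi)\le e^{\mu^2s-\mu\xi}$. The choice $\mu=\xi/(2s)$ yields the
Gaussian upper bound.

For the lower bound take $\mu=3/s$. If $s$ is small, then
$w(0),c_\mu\le e^{2\mu}$. Also $e^{rA}\be\ge\be/2$ for $r\le s$, by positivity
and strong continuity. Hence $e^{rA}\be\le2e^{sA}\be$ for $r\le s$, and
\[
2sc_\mu\,e^{sA}\be\ge c_\mu\int_0^se^{-\mu^2r}e^{rA}\be\,dr
=w-e^{-\mu^2s}e^{sA}w\ge1-e^{-\mu}\ge\tfrac12 .
\]
Thus $e^{sA}\be\ge(4s)^{-1}e^{-6/s}\ge e^{-6/s}$.
\end{proof}

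\section{The abstract problem}

Assumptions \ref{A} and \ref{B} hold throughout this section. We write $\E_r$
for conditional expectation given $\cF_r$. A function $\varphi:\cX\to\R$ belongs
to $\cG^1$ if it is continuous and G\^ateaux differentiable, and
$\ip{\nabla\varphi(\cdot)}{k}$ is continuous for every $k$.

We recall the facts that we take from \cite[Sections 3, 5 and 6]{FT1}. Their
hypotheses follow from Assumption \ref{A} and \eqref{HS}; see also \cite{BCM}.
Equation \eqref{state} has a unique solution for each bounded predictable $z$,
and a unique strong solution for each bounded Lipschitz feedback. In both cases
$\E\sup_t|X_t|^p\le C_p(1+|x|)^p$ for all $p\ge2$.

For $z=0$, the solution $X=X^{s,x}$ starting from $x$ at time $s$ is a Markov
process. Its derivative $\eta$ with respect to $x$ in a direction $k$ solves the
linearized equation with $\eta_s=k$. If $\varphi\in\cG^1$ is Lipschitz, then so
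is $R_{s,t}\varphi$, with a Lipschitz constant bounded in $s,t$, and
\begin{gather}
\ip{\nabla R_{s,t}\varphi(x)}{k}=\E\ip{\nabla\varphi(X_t)}{\eta_t},\label{chain}\\
\varphi(X_t)=R_{s,t}\varphi(x)
+\int_s^t\ip{G(r,X_r)\nabla R_{r,t}\varphi(X_r)}{dW_r}.\label{rep}
\end{gather}

\subsection{Smoothing with degenerate noise}

The usual Bismut--Elworthy formula involves $G^{-1}$, which may be unbounded
here. We use instead the spatial regularity of the gradient.

\begin{proposition}\label{smooth}
Let $\varphi$ be Borel with polynomial growth, and let $s<t$. Then
$R_{s,t}\varphi\in\cG^1$, identity \eqref{rep} holds, and
\begin{equation}\label{grad}
|\nabla R_{s,t}\varphi(x)|^2\le C(t-s)^{-3/2}R_{s,t}(\varphi^2)(x).
\end{equation}
\end{proposition}

\begin{proof}
Suppose first that $\varphi\in\cG^1$ is Lipschitz. By \eqref{HS},
\[
\E|\eta_r|^2\le3|e^{(r-s)A}k|^2+C\int_s^r(r-r')^{-1/2}\,\E|\eta_{r'}|^2\,dr' .
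\]
The singular Gronwall lemma and \eqref{HS} give
\[
\E|\eta_r|^2\le C\min\{|k|^2,\ (r-s)^{-1/2}\|k\|_1^2\}.
\]
Put $p_r=\nabla R_{r,t}\varphi(X_r)$, $N(r)=\E|p_r|^2$ and
$Q=R_{s,t}(\varphi^2)(x)$. For $s\le r<r'\le t$, apply \eqref{chain} to
$R_{r,t}\varphi=R_{r,r'}(R_{r',t}\varphi)$. Duality and the Markov property yield
\begin{equation}\label{two}
N(r)\le CN(r'),\qquad\E\|p_r\|_\infty^2\le C(r'-r)^{-1/2}N(r').
\end{equation}
Moreover, $\E\int_s^t|\rho p_r|^2\,dr\le Q$ by \eqref{rep}. By Assumption
\ref{B}(i), for every $\varepsilon>0$,
\[
|p_r|^2\le\varepsilon^{-2}|\rho p_r|^2+K\varepsilon^2\|p_r\|_\infty^2 .
\]
With $\tau=(t-r)/4$, these inequalities and \eqref{two} give
\[
N(r)\le\frac C\tau\int_r^{r+\tau}N(r')\,dr'
\le\frac{CQ}{\tau\varepsilon^2}+C\varepsilon^2\tau^{-1/2}N(r+2\tau).
\]
Choose $\varepsilon$ so that the last coefficient is $1/8$. The finite number
$S=\sup_r(t-r)^{3/2}N(r)$ then satisfies $S\le CQ+2^{3/2}S/8$. This proves
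\eqref{grad}.

We extend the result in three steps. A bounded Lipschitz function is a uniform
limit of bounded Lipschitz $C^1$ functions $\varphi_n$ \cite{LL}. By
\eqref{grad}, the gradients $\nabla R_{s,t}\varphi_n$ converge uniformly. The
integrands in \eqref{rep} converge pointwise, and also in $L^2$ by the It\^o
isometry. All the assertions thus hold for bounded Lipschitz functions.

It follows that the law of $X^{s,x}_t$ is Lipschitz in $x$ for the total
variation norm. If $\varphi$ is bounded and Borel, then $R_{r,t}\varphi$ is
therefore bounded and Lipschitz for $s<r<t$, and the previous step applies to it
on $[s,r]$. Taking $r=(s+t)/2$ and using Jensen's inequality gives \eqref{grad}.
Letting $r\uparrow t$ gives \eqref{rep}, because $X_t$ is $\cF_{t-}$-measurable.

Finally, truncate a function of polynomial growth. By \eqref{grad} and the
moment bounds, the resulting functions $R_{s,t}\varphi_n$ and their gradients
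converge uniformly on bounded sets. We pass to the limit as before.
\end{proof}

We shall use the next proposition both for the Hamiltonian \eqref{ham} and for a
function that is linear in $p$.

\begin{proposition}\label{kolm}
Let $\phi$ and $\psi$ be any Borel functions such that
\[
|\phi(x)|+|\psi(t,x,0)|\le M(1+|x|)^q,\qquad
|\psi(t,x,p)-\psi(t,x,p')|\le M|p-p'| .
\]
Equation \eqref{hjb} has a unique solution among the Borel functions $v$ with
$v(t,\cdot)\in\cG^1$ for $t<T$ and
\begin{equation}\label{vbound}
|v(t,x)|+(T-t)^{3/4}|\nabla v(t,x)|\le C(1+|x|)^q
\end{equation}
for some $C$. The constant can be chosen to depend on $\phi,\psi$ only through
$M,q$, and to be the same for all smaller terminal times.

Let $z$ be bounded and predictable, and put $Z_s=G(s,X^z_s)\nabla v(s,X^z_s)$.
Then $\E(\int_{t_0}^T|Z_s|^2ds)^{1/2}<\infty$, and for each $r\in[t_0,T]$,
almost surely,
\begin{equation}\label{ito}
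v(r,X^z_r)=v(t_0,x)+\int_{t_0}^r\big[\ip{Z_s}{Pz_s}-\psi(s,X^z_s,Z_s)\big]\,ds
+\int_{t_0}^r\ip{Z_s}{dW_s}.
\end{equation}
\end{proposition}

\begin{proof}
Consider the Banach space of Borel maps $p:[0,T)\times\cX\to\cX$ with norm
\[
\sup_{t,x}\ e^{-L(T-t)}(T-t)^{3/4}(1+|x|)^{-q}|p(t,x)| .
\]
Let $v_p$ be the right side of \eqref{hjb}, with $p$ in place of $\nabla v$. By
Proposition \ref{smooth} and dominated convergence, $v_p(t,\cdot)\in\cG^1$, and
we may differentiate under the integral. The gradient is jointly Borel, since
its coordinates are limits of difference quotients. By \eqref{grad}, the map
$p\mapsto\nabla v_p$ acts on this space, with Lipschitz constant at most
\[
C\sup_t\,(T-t)^{3/4}\int_t^Te^{-L(s-t)}(s-t)^{-3/4}(T-s)^{-3/4}\,ds
\le C'L^{-1/8}.
\]
Here we used $e^{-y}\le y^{-1/8}$. For large $L$ the map is a contraction. This
gives existence, uniqueness and \eqref{vbound}.

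Let $z=0$ and $\Psi_s(y)=\psi(s,y,G(s,y)\nabla v(s,y))$. By \eqref{vbound},
$\int_{t_0}^T\|\Psi_s(X_s)\|_{L^2(\Omega)}\,ds<\infty$. We can therefore apply
\eqref{rep} to $\phi$ and to each $\Psi_s$, and use the stochastic Fubini
theorem:
\[
\phi(X_T)+\int_{t_0}^T\Psi_s(X_s)\,ds=v(t_0,x)+\int_{t_0}^T\ip{Z_s}{dW_s},
\qquad\E\int_{t_0}^T|Z_s|^2\,ds<\infty .
\]
Conditioning on $\cF_r$ gives \eqref{ito}.

For general $z$, Girsanov's theorem makes $W+\int Pz\,ds$ a Wiener process under
an equivalent measure $\widetilde\PP$. We apply the case $z=0$ under
$\widetilde\PP$. Since $d\PP/d\widetilde\PP\in L^2(\widetilde\PP)$, the
integrability claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Propagation of a boundary perturbation}

For the rest of this section we shift time so that $t_0=0$. We first extend
Lemma \ref{input} to linear stochastic equations. It is essential that the
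constant does not depend on $\mu$.

\begin{lemma}\label{linear}
Let $\gamma$ be adapted, with $\gamma_0=0$ and $\dot\gamma$ bounded, and define
$\Xi$ as in Lemma \ref{input}. Let $a_s(\xi)$ and $c_s(\xi)$ be predictable
fields bounded by a constant $L$, and let $k$ solve
\begin{equation}\label{lin}
k_r=\Xi_r+\int_0^re^{(r-s)A}(a_sk_s)\,ds+\int_0^re^{(r-s)A}M_{c_sk_s}\,dW_s .
\end{equation}
There is $C=C(L,T)$ such that, for all $\mu\ge0$ and $t\le T$,
\[
\E\sup_{r\le t}e^{-\mu^2r}\|k_r^2/w_\mu\|_\infty
\le C\,\E\sup_{r\le t}e^{-\mu^2r}|\gamma_r|^2 .
\]
\end{lemma}

\begin{proof}
Call the suprema on the left and on the right $S_t$ and $N_t$. For a field $Y$,
write $\widehat Y_r=e^{-\mu^2r/2}w_\mu^{-1/2}Y_r$. We first prove
\begin{equation}\label{fourth}
\E S_t^4\le C\,\E N_t^4 .
\end{equation}
Let $j(r)$ be the essential supremum over $\xi$ of
$\|\widehat k_r(\xi)\|^2_{L^8(\Omega)}$. The Burkholder and Minkowski
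inequalities, Lemma \ref{input} and \eqref{weight} give
\[
j(r)\le C\|N_t\|_{L^4(\Omega)}+C\int_0^r(r-s)^{-1/2}j(s)\,ds,\qquad r\le t.
\]
The same estimate relates successive Picard iterates of \eqref{lin}. Iterating
it and using Fatou's lemma, we obtain $j(r)\le C\|N_t\|_{L^4(\Omega)}$.

By the factorization formula \cite{DPZ}, the stochastic term in \eqref{lin} is a
constant multiple of
\[
\int_0^r(r-s)^{-4/5}e^{(r-s)A}Y_s\,ds,\qquad
Y_s=\int_0^s(s-s')^{-1/5}e^{(s-s')A}M_{c_{s'}k_{s'}}\,dW_{s'} .
\]
Since $2/5+1/2<1$, the bound on $j$ and \eqref{weight} give
$\E\int_0^t\|\widehat Y_s\|_8^8\,ds\le C\,\E N_t^4$. The Cauchy--Schwarz and
Jensen inequalities for the kernel $\pi_\tau$ give
\[
(e^{\tau A}Y_s)^2\le e^{\mu^2s}\,(e^{\tau A}w_\mu)\,
(e^{\tau A}\widehat Y_s^{\,8})^{1/4}
\le Ce^{\mu^2(s+\tau)}w_\mu\,\tau^{-1/8}\|\widehat Y_s\|_8^2 .
\]
The contribution of the stochastic term to $\|\widehat k_r\|_\infty$ is thus at
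most
\[
C\int_0^r(r-s)^{-4/5-1/16}\|\widehat Y_s\|_8\,ds
\le C\Big(\int_0^t\|\widehat Y_s\|_8^8\,ds\Big)^{1/8},
\]
because $4/5+1/16<7/8$. The drift term is treated in the same way, with $a_sk_s$
in place of $Y_s$ and without the factor $(r-s)^{-4/5}$. Together with Lemma
\ref{input}, this proves \eqref{fourth}.

We lower the exponent by Lenglart's stopping argument. Stop $\gamma$ when $N$
first reaches $y>0$. The corresponding solution of \eqref{lin} agrees with $k$
on $[0,t]$ on the event $\{N_t<y\}$. Applying \eqref{fourth} to it gives
\[
\PP(S_t>y)\le\PP(N_t\ge y)+Cy^{-4}\,\E(N_t\wedge y)^4 .
\]
Integration over $y>0$ completes the proof.
\end{proof}

\subsection{Equations with a Borel feedback}

The next lemma bounds a time integral by conditional expectations of the
integrand. Put $\tau_j=2^{-j}T$.

\begin{lemma}\label{dyadic}
Let $\Delta$ be a predictable $\R^2$-valued process with $|\Delta|\le M$. For
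$n\ge1$ and $t\le T$,
\[
\E\sup_{t'\le t}\Big|\int_0^{t'}\Delta_s\,ds\Big|^2
\le32\,n\int_0^t\!\int_0^{(s-\tau_{n+1})^+}\E|\E_r\Delta_s|^2\,dr\,ds
+8M^2T\tau_n .
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be bounded, measurable and adapted, with $\E_{s-\tau}\zeta_s=0$ for
$s\ge\tau$. For each $s\in[0,\tau)$, the partial sums of
$(\zeta_{s+l\tau})_{l\ge0}$ form a martingale. Doob's inequality and integration
over $s$ give
\begin{equation}\label{doob}
\E\sup_{t'\le t}\Big|\int_0^{t'}\zeta_s\,ds\Big|^2
\le4\tau\int_0^t\E|\zeta_s|^2\,ds .
\end{equation}
Let $\Delta^j_s=\E_{s-\tau_j}\Delta_s$ for $s\ge\tau_j$ and $\Delta^j_s=0$
otherwise, taking jointly measurable versions. For $s<T$,
\[
\Delta_s=\sum_{j=0}^{n-1}(\Delta_s^{j+1}-\Delta_s^j)+(\Delta_s-\Delta_s^n).
\]
Inequality \eqref{doob} applies to the $j$th summand with $\tau=\tau_j$. It
applies to the last term with $\tau=\tau_n$, and
$\E|\Delta_s-\Delta_s^n|^2\le M^2$.

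The $j$th summand vanishes for $s<\tau_{j+1}$. Since $\E|\E_r\Delta_s|^2$ is
non-decreasing in $r$, for $s\ge\tau_{j+1}$ we have
\[
\tau_j\,\E|\Delta_s^{j+1}-\Delta_s^j|^2\le\tau_j\,\E|\Delta_s^{j+1}|^2
\le4\int_{s-\tau_{j+1}}^{s-\tau_{j+2}}\E|\E_r\Delta_s|^2\,dr .
\]
These intervals do not overlap. The Cauchy--Schwarz inequality in $j$ gives the
result.
\end{proof}

We can now show that two controls which almost obey the same feedback produce
almost the same trajectory.

\begin{proposition}\label{stab}
Let $\beta:[0,T]\times\cX\to\R^2$ be Borel and let $z^0,z^1$ be predictable, all
bounded by $M$. Let $X^l=X^{z^l}$, $l=0,1$, start from the same point, and put
\[
\delta=\sum_{l=0}^1\E\int_0^T|z^l_t-\beta(t,X^l_t)|^2\,dt .
\]
Then $\E\sup_{t\le T}\|X^1_t-X^0_t\|_\infty^2\le C\delta^\kappa$, where
$C,\kappa>0$ depend only on $M$, $T$ and the coefficients of \eqref{state}.
\end{proposition}

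\begin{proof}
Define
\begin{gather*}
\gamma_t=\int_0^th(s)(z^1_s-z^0_s)\,ds,\qquad D(t)=\E\sup_{r\le t}|\gamma_r|^2,\\
\Delta_t=h(t)\,[\beta(t,X^1_t)-\beta(t,X^0_t)].
\end{gather*}
The difference $X^1-X^0$ solves \eqref{lin}, with difference quotients of $f$
and $g$ as coefficients. By Lemma \ref{linear} with $\mu=0$, it suffices to prove
$D(T)\le C\delta^\kappa$.

For $\theta\in[0,1]$, let $X^\theta$ be the state with control
$z^\theta=(1-\theta)z^0+\theta z^1$. Its difference quotients in $\theta$ solve
\eqref{lin} with the same $\gamma$. Their coefficients converge boundedly and in
measure to $\partial_uf$ and $\partial_ug$ evaluated along $X^\theta$, extended
by zero at the endpoints. By \eqref{HS} and Gronwall's lemma,
$\theta\mapsto X^\theta_r$ is $C^1$ in $L^2(\Omega;\cX)$, and its derivative
$k^\theta$ solves \eqref{lin} with these limiting coefficients.

\smallskip\noindent
\emph{Step 1: an energy bound.}
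Fix $t\in(0,T]$, and let $\varphi$ be one of the two components of
$h(t)\beta(t,\cdot)$. Let $U$ be the solution given by Proposition \ref{kolm}
with terminal time $t$, terminal datum $\varphi$ and
$\psi(r,x,p)=\ip{p}{P\beta(r,x)}$. Then
\begin{equation}\label{Ubound}
|U|\le C,\qquad|\nabla U(r,\cdot)|\le C(t-r)^{-3/4}.
\end{equation}
Put $p^\theta_r=\nabla U(r,X^\theta_r)$ and
$Z^\theta_r=G(r,X^\theta_r)p^\theta_r$. By \eqref{ito}, the process
$U(r,X^\theta_r)$ has a bounded continuous version $Y$ with
\begin{equation}\label{dY}
dY_r=\ip{Z^\theta_r}{P[z^\theta_r-\beta(r,X^\theta_r)]}\,dr+\ip{Z^\theta_r}{dW_r}.
\end{equation}
Apply It\^o's formula to $Y^2$, and bound the term coming from the drift by
$C|Z^\theta|\le\frac12|Z^\theta|^2+C'$. After localization, we obtain
\begin{equation}\label{bmo}
\E_\sigma\int_\sigma^t|Z^\theta_r|^2\,dr\le C
\qquad\text{for every stopping time }\sigma\le t.
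\end{equation}
For $l=0,1$, it follows from \eqref{dY}, \eqref{bmo} and the conditional
Cauchy--Schwarz inequality that
\begin{equation}\label{error}
\E\,|\E_r\varphi(X^l_t)-U(r,X^l_r)|^2\le C\delta .
\end{equation}

\smallskip\noindent
\emph{Step 2: the conditional expectations of $\Delta$.}
Fix $n\ge1$, put $\tau=\tau_{n+1}$, and suppose that $t>\tau$. Set
\[
H_r=\big(|Z^\theta_r|^2+\tau|p^\theta_r|^2\big)1_{\{r\le t-\tau\}},\qquad
S_r=\sup_{s\le r}\int\frac{(k^\theta_s)^2}{\rho^2+\tau}\,dm .
\]
Since $|\rho p^\theta_r|\le|Z^\theta_r|$, the Cauchy--Schwarz inequality gives
$\ip{p^\theta_r}{k^\theta_r}^2\le H_rS_r$ for $r\le t-\tau$. By \eqref{Ubound}
and \eqref{bmo}, we have $\E_\sigma\int_\sigma^tH_r\,dr\le C$, uniformly in $n$.
The process $S$ is continuous, adapted and non-decreasing. With
$\sigma_y=t\wedge\inf\{r:S_r>y\}$, we get
\begin{equation}\label{carleson}
\E\int_0^tH_rS_r\,dr=\int_0^\infty\E\int_{\sigma_y}^tH_r\,dr\,dy
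\le C\int_0^\infty\PP(S_t>y)\,dy=C\,\E S_t .
\end{equation}

We now use the damping away from the boundary. Assumption \ref{B}(i) gives
\[
\int\frac{dm}{\rho^2+\tau}\le\int_0^{1/\tau}\min(3,K/y)\,dy\le Cn .
\]
Since $w_{\sqrt n}\le2e^{-a\sqrt n}$ on $[a,1-a]$, Assumption \ref{B}(ii) yields
\[
\int\frac{w_{\sqrt n}}{\rho^2+\tau}\,dm\le C+Cne^{-a\sqrt n}\le C .
\]
Lemma \ref{linear} with $\mu=\sqrt n$ therefore shows that
\begin{equation}\label{Sbound}
\E S_t\le CD_n(t),\qquad
D_n(t):=\E\sup_{r\le t}e^{n(t-r)}|\gamma_r|^2 .
\end{equation}

For $r<t$, the function $U(r,\cdot)$ is Lipschitz and in $\cG^1$. Hence
\[
U(r,X^1_r)-U(r,X^0_r)=\int_0^1\ip{p^\theta_r}{k^\theta_r}\,d\theta .
\]
Combining this with \eqref{error}, \eqref{carleson} and \eqref{Sbound}, and
summing over the two components, we find
\[
\int_0^{(t-\tau_{n+1})^+}\E|\E_r\Delta_t|^2\,dr\le CD_n(t)+C\delta .
\]
Since $\E\int_0^T|\dot\gamma_s-\Delta_s|^2\,ds\le C\delta$, Lemma \ref{dyadic}
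gives, for all $n\ge1$ and $t\le T$,
\begin{equation}\label{key}
D(t)\le Cn\int_0^tD_n(s)\,ds+Cn\delta+C2^{-n}.
\end{equation}

\smallskip\noindent
\emph{Step 3: iteration in time.}
Fix $t_1\in[0,T)$ and $L\ge2$, and let
$\Phi=\sup_{t_1\le t\le T}e^{-Ln(t-t_1)}D(t)$, which is finite. For $s\le t_1$
we have $D_n(s)\le e^{nT}D(t_1)$. For $s>t_1$, cutting $[t_1,s]$ into intervals
of length at most $1/n$ gives
\[
D_n(s)\le e^{nT}D(t_1)+\sum_{0\le j\le n(s-t_1)}e^{j+1}D(s-j/n)
\le e^{nT}D(t_1)+5e^{Ln(s-t_1)}\Phi .
\]
Inserting these bounds in \eqref{key}, we obtain
\[
\Phi\le\frac CL\,\Phi+Cne^{nT}\big(\delta+D(t_1)\big)+C2^{-n},
\]
with $C$ independent of $L$, $n$ and $t_1$. Fix $L\ge\max(2,2C)$ and put
$t_*=(\log2)/(2L)$. Then
\[
D\big((t_1+t_*)\wedge T\big)\le Ce^{Cn}\big(\delta+D(t_1)\big)+C2^{-n/2}
\qquad\text{for every }n\ge1 .
\]
Both $\delta$ and $D$ are bounded by a constant. Optimizing in $n$ thus bounds
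the left side by $C(\delta+D(t_1))^{\kappa_0}$, for some $\kappa_0\in(0,1)$.
Starting from $D(0)=0$, finitely many steps give $D(T)\le C\delta^\kappa$.
\end{proof}

\begin{proposition}\label{strong}
Let $\beta:[0,T]\times\cX\to\R^2$ be bounded and Borel. On every basis and for
every $x\in\cX$, equation \eqref{state} with $z_t=\beta(t,X_t)$ has exactly one
solution, and this solution is strong.
\end{proposition}

\begin{proof}
Uniqueness is the case $\delta=0$ of Proposition \ref{stab}.

For existence, let $|\beta|\le M$, and let $\nu(dt,dy)=dt\,\PP(X^{0,x}_t\in dy)$
be the occupation measure of the uncontrolled solution. Write $\|\cdot\|$ for
the norm of $L^2(dt\otimes\PP)$. By Girsanov's theorem and the Cauchy--Schwarz
inequality,
\begin{equation}\label{occ}
\|\chi(\cdot,X^z)\|\le C\|\chi\|_{L^4(\nu)}
\end{equation}
for every bounded Borel $\chi$ and every predictable $z$ bounded by $M$.

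Choose Lipschitz maps $\beta_n$ with $|\beta_n|\le M$ and $\beta_n\to\beta$ in
$L^4(\nu)$. Let $X^n$ be the strong solution with feedback $\beta_n$, and put
$z^n=\beta_n(\cdot,X^n)$. By \eqref{occ}, $\|z^n-\beta(\cdot,X^n)\|\to0$.
Proposition \ref{stab} shows that $(X^n)$ is Cauchy in
$L^2(\Omega;C([0,T];\cX))$.

For any two controls $z',z''$ bounded by $M$ and any $j$, \eqref{occ} also gives
\begin{equation}\label{cont}
\|\beta(\cdot,X^{z'})-\beta(\cdot,X^{z''})\|
\le\operatorname{Lip}(\beta_j)\,\|X^{z'}-X^{z''}\|+C\|\beta-\beta_j\|_{L^4(\nu)} .
\end{equation}
Hence $(z^n)$ is Cauchy. Its limit $z$ is predictable for the filtration of $W$
and bounded by $M$. By Lemma \ref{linear}, $X^n\to X^z$. A second use of
\eqref{cont} gives $z=\beta(\cdot,X^z)$.
\end{proof}

\section{Stochastic control problem}

\subsection*{Proof of Theorem \ref{main}}

By Assumption \ref{C},
\[
\psi(t,x,p)=\lambda(t,x,\Gamma(t,x,p))+\ip{p}{P\Gamma(t,x,p)}
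\]
is Borel. It is Lipschitz in $p$ because $\cZ$ is bounded. Proposition
\ref{kolm} therefore provides $v$.

Let $z$ be admissible. The stochastic integral in \eqref{ito} has mean zero, so
taking expectations at $r=T$ gives
\[
J(t_0,x,z)=v(t_0,x)+\E\int_{t_0}^T
\big[\lambda(t,X^z_t,z_t)+\ip{Z_t}{Pz_t}-\psi(t,X^z_t,Z_t)\big]\,dt .
\]
The integrand is non-negative. It vanishes exactly when $z_t$ attains the
infimum in \eqref{ham} at $(t,X^z_t,Z_t)$.

The map $\bar\beta$ is bounded and Borel, so Proposition \ref{strong} gives (i).
The identity above shows that $J\ge v$, with equality for $\bar z$. If the
minimizer is unique, every optimal control satisfies $z=\bar\beta(\cdot,X^z)$.
Then $X^z=\bar X$ by (i), and $z=\bar z$. This proves (ii). Part (iii) is
Proposition \ref{stab} applied to $z$ and $\bar z$. \qed

\subsection*{Proof of Theorem \ref{counter}}

The operator $G$ is now constant, and $G\be=\be$. We construct a scalar feedback
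$\beta$ with $|\beta|\le1$, smooth in the state at each time, for which
\begin{equation}\label{bad}
dX_t=[AX_t+\beta(t,X_t)\,\be]\,dt+G\,dW_t,\qquad X_0=x,
\end{equation}
has no strong solution. We then choose a cost that forces this feedback.

\smallskip\noindent
\emph{Step 1: observations with little noise.}
In case (a) we may assume $\alpha\le1$ and, after reflecting the interval,
$\xi_0>0$. In case (b) put $\alpha=\xi_0=1$. For small $\varepsilon>0$ there is a
non-negative $\ell^\varepsilon\in D(A)$, supported in $[\xi_0/2,1]$, with
\[
1\le\int\ell^\varepsilon\,dm\le2,\qquad
|G\ell^\varepsilon|\le C\varepsilon^{\alpha-1/2},\qquad
|A\ell^\varepsilon|\le C\varepsilon^{-5/2}.
\]
In case (a), take $\varepsilon^{-1}\chi((\xi_0-\xi)/\varepsilon)$, where
$\chi\in C_c^\infty(0,1)$ is a probability density. In case (b), take
$\chi((1-\xi)/\varepsilon)$, where $0\le\chi\le1$ is smooth, equals $1$ near $0$
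and vanishes on $[1,\infty)$.

Let $\eta=(2\alpha-1)/12$, and fix $\vartheta$ with
$1<\vartheta<(1+2\eta)/(1+\eta)$. In this proof we use the scales
\[
\tau_k=\exp(-\vartheta^k),\qquad\delta_k=\tau_k^{1/2+\eta},\qquad
n_k=\lfloor\tau_k^{\eta-1}\rfloor,\qquad t_k=1/k,
\]
for $k\ge k_0$. The integer $k_0$ will be taken large, and constants do not
depend on it. Let $\ell_k=\ell^\varepsilon$ with $\varepsilon=\tau_k^{1/3}$.
Since $|e^{sA}\ell_k-\ell_k|\le s|A\ell_k|$,
\begin{equation}\label{quiet}
|Ge^{sA}\ell_k|\le C\tau_k^{2\eta},\qquad0\le s\le\tau_k .
\end{equation}

Put $s_{k,i}=t_k+i\tau_k$. \emph{Stage} $k$ is the union of the \emph{cells}
$I_{k,i}=[s_{k,i-1},s_{k,i})$, $1\le i\le n_k$. Its length is at most
$\tau_k^\eta$. For large $k_0$ all stages lie in $(0,T)$, and the distance from
any point of stage $k+1$ to any point of stage $k$ lies in $[1/(2k^2),2/k^2]$.
Note that stage $k+1$ comes before stage $k$.

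Let $r_k(s)=\ip{\ell_k}{e^{sA}\be}$ be the response of the $k$th observation to
an input at the left endpoint. By Lemma \ref{twosided}, for large $k_0$,
\begin{align}
&0\le r_k(s)\le2\exp(-\xi_0^2\tau_k^{-\eta}/16)\le\delta_k\tau_k
&&\text{for }0<s\le\tau_k^\eta,\label{near}\\
&e^{-12k^2}\le r_k(s)\le2
&&\text{for }1/(2k^2)\le s\le2/k^2.\label{far}
\end{align}

\smallskip\noindent
\emph{Step 2: a random feedback.}
Let $\Lambda_{k,i}$ be uniform on $[0,1]$ and $\Theta_{k,i}$ uniform on
$[0,2\pi]$, all independent of each other and of $W$. Define
\[
\beta(t,y)=\cos\big(\Theta_{k,i}
+\Lambda_{k,i}\,\delta_k^{-1}\ip{\ell_k}{e^{(s_{k,i}-t)A}y}\big),
\qquad t\in I_{k,i},
\]
and $\beta=0$ outside the stages. On stage $k$, the Lipschitz constant of
$\beta(t,\cdot)$ is at most $|\ell_k|/\delta_k$. Thus \eqref{bad}, with $\beta$
replaced by $1_{\{t\ge t_N\}}\beta$, has a unique strong solution $X^N$. We claim
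that, under the joint law of $W$ and the parameters,
\begin{equation}\label{apart}
\PP\big(|X^N_{t_{k_0}}-X^{N-1}_{t_{k_0}}|\ge\delta_{k_0}/|\ell_{k_0}|\big)
\ge\tfrac12\qquad\text{for all }N>k_0 .
\end{equation}

Fix $N$. For $k_0\le k\le N$ and $t\in I_{k,i}$, put
\begin{align*}
y_{k,i}(t)&=\ip{\ell_k}{e^{(s_{k,i}-t_k)A}X^N_{t_k}}
+\int_{t_k}^t\ip{Ge^{(s_{k,i}-s)A}\ell_k}{dW_s},\\
d_{k,i}&=\ip{\ell_k}{e^{(s_{k,i}-t_k)A}(X^N_{t_k}-X^{N-1}_{t_k})}.
\end{align*}
By \eqref{near}, the quantity $\ip{\ell_k}{e^{(s_{k,i}-t)A}X^N_t}$ differs from
$y_{k,i}(t)$ by at most $\delta_k\tau_k$. The same holds for $X^{N-1}$, with
$y_{k,i}(t)-d_{k,i}$ in place of $y_{k,i}(t)$. On $I_{k,i}$, the difference of
the two scalar drifts is therefore within $2\tau_k$ of
\[
q_{k,i}(t)=\operatorname{Re}\Big[c_{k,i}
\exp\big(\mathrm i\Theta_{k,i}+\mathrm i\Lambda_{k,i}\,y_{k,i}(t)/\delta_k\big)\Big].
\]
Here $c_{k,i}=1-\exp(-\mathrm i\Lambda_{k,i}d_{k,i}/\delta_k)$ for $k<N$. For
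$k=N$ we have $c_{N,i}=1$, because $X^{N-1}$ has no feedback in stage $N$.

Call the cell $I_{k,i}$ \emph{good} if
\[
\sup_{t\in I_{k,i}}|y_{k,i}(t)-y_{k,i}(s_{k,i-1})|\le\delta_k
\quad\text{and, when }k<N,\quad|d_{k,i}|\ge\delta_k .
\]
By \eqref{quiet} and Doob's inequality, the first condition fails with
probability at most $C\tau_k^{1+4\eta}/\delta_k^2=C\tau_k^{2\eta}$. Let $E_k$ be
the event that at least half of the cells of stage $k$ are good. Markov's
inequality gives $\PP(E_N^c)\le C\tau_N^{2\eta}$.

\smallskip\noindent
\emph{Step 3: separation passes from one stage to the next.}
Let $\cH_k$ be generated by the whole path of $W$ and by the parameters of the
stages with index larger than $k$. Then $y_{k,i}$, $d_{k,i}$ and $E_k$ are
$\cH_k$-measurable, while the parameters of stage $k$ are independent of $\cH_k$.

Fix $k_0\le k<N$ and $j\le n_k$. The noise cancels in $X^N-X^{N-1}$, so
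\[
\Big|d_{k,j}-b-\sum_{i=1}^{n_{k+1}}\zeta_i\Big|\le4\tau_{k+1},\qquad
\zeta_i=\int_{I_{k+1,i}}r_k(s_{k,j}-t)\,q_{k+1,i}(t)\,dt .
\]
Here $b$ is the contribution of the drifts before time $t_{k+1}$, and is
$\cH_{k+1}$-measurable. Given $\cH_{k+1}$, the $\zeta_i$ are independent,
centered and bounded by $4\tau_{k+1}$.

Suppose that $I_{k+1,i}$ is good. For every $\Lambda\in[0,1]$, the phase
$\Lambda y_{k+1,i}(t)/\delta_{k+1}$ stays within $1$ of its value at the start of
the cell. By \eqref{far},
\[
\Big|\int_{I_{k+1,i}}r_k(s_{k,j}-t)\,
e^{\mathrm i\Lambda y_{k+1,i}(t)/\delta_{k+1}}\,dt\Big|
\ge(\cos1)\,e^{-12k^2}\tau_{k+1}.
\]
Moreover, for $|d|\ge1$,
\[
\int_0^1|1-e^{-\mathrm i\Lambda d}|^2\,d\Lambda
=2\Big(1-\frac{\sin d}d\Big)\ge2(1-\sin1).
\]
Averaging first over $\Theta_{k+1,i}$ and then over $\Lambda_{k+1,i}$, we see
that the conditional variance of $\zeta_i$ is at least
$c\,e^{-24k^2}\tau_{k+1}^2$, with $c>0$. On $E_{k+1}$, the conditional standard
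deviation $\Sigma$ of $\sum_i\zeta_i$ thus satisfies
\[
\Sigma\ge c'e^{-12k^2}\tau_{k+1}^{(1+\eta)/2}.
\]

By the Berry--Esseen theorem, a sum of independent centered variables bounded by
$B$, with standard deviation $\Sigma$, lies in a given interval of length $l$
with probability at most $C(l+B)/\Sigma$. Hence, on $E_{k+1}$,
\[
\PP\big(|d_{k,j}|<\delta_k\mid\cH_{k+1}\big)
\le C\,\frac{\delta_k+\tau_{k+1}}\Sigma\le Ce^{12k^2}\tau_k^{\eta'},
\qquad\eta'=\frac{1+2\eta-\vartheta(1+\eta)}2>0 .
\]
Markov's inequality for the number of cells that are not good now yields
\[
\PP(E_{k+1}\setminus E_k)\le C\big(\tau_k^{2\eta}+e^{12k^2}\tau_k^{\eta'}\big).
\]
The right side is summable in $k$ and does not depend on $N$. For large $k_0$,
we conclude that $\PP(E_{k_0})\ge1/2$ for every $N>k_0$. On $E_{k_0}$ some
$|d_{k_0,i}|$ is at least $\delta_{k_0}$, and \eqref{apart} follows.

If $(X^N_{t_{k_0}})_N$ converged in probability for every value of the
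parameters, dominated convergence would contradict \eqref{apart}. We fix a value
for which it does not converge. From now on $\beta$ is deterministic.

\smallskip\noindent
\emph{Step 4: there is no strong solution.}
The joint law of a solution $X$ of \eqref{bad} and its driving noise $W$ is
unique. Indeed, $\widetilde W=W+\int\beta(s,X_s)\be\,ds$ is a Wiener process
under an equivalent measure $\widetilde\PP$, and $X$, $W$ and
$d\PP/d\widetilde\PP$ are fixed measurable functionals of $\widetilde W$.

Suppose that $X$ is a strong solution. Then $X_{t_{k_0}}=\Phi(W)$ for a Borel map
$\Phi$ on the Polish space $C([0,T])^{\mathbb N}$ of coordinate paths. The
process $X^N$ solves \eqref{bad} with noise
\[
W^N_t=W_t-\int_0^{t\wedge t_N}\beta(s,X^N_s)\,\be\,ds .
\]
This is a Wiener process under an equivalent measure, whose density tends to $1$
in $L^1(\PP)$ as $N\to\infty$. By uniqueness of the joint law,
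$X^N_{t_{k_0}}=\Phi(W^N)$ almost surely.

Now $W^N\to W$ pathwise, and the law of $W^N$ tends to that of $W$ in total
variation. By Lusin's theorem, $\Phi$ is continuous on compact sets of Wiener
measure arbitrarily close to $1$. Hence $\Phi(W^N)\to\Phi(W)$ in probability.
This contradicts the choice of the parameters.

\smallskip\noindent
\emph{Step 5: the cost.}
Let $\omega(t)=\min(1,\delta_k/|\ell_k|)$ on stage $k$, and $\omega(t)=1$ outside
the stages. Define
\[
\lambda(t,y,z)=\omega(t)\,\big|z-(\beta(t,y),0)\big|^2 .
\]
This function is bounded and Borel. It is smooth in $(y,z)$, and
$\nabla_y\lambda$ is uniformly bounded. The unique minimizer $\Gamma(t,y,p)$ in
\eqref{ham} is the projection of $(\beta(t,y),0)-P^*p/(2\omega(t))$ onto $\cZ$.
It is Borel, and continuous in $(y,p)$. By the envelope theorem,
$\psi(t,\cdot,\cdot)$ is $C^1$, with bounded derivatives
$\nabla_y\psi=\nabla_y\lambda(t,y,\Gamma)$ and $\nabla_p\psi=P\Gamma$. Thus
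Assumption \ref{C} and the hypotheses of \cite{BCM} hold.

The strong control $(1_{\{t\ge t_N\}}\beta(t,X^N_t),0)$ has cost at most $t_N$,
so the infimum is $0$. Since $\omega>0$, a strong control of cost $0$ would give
a strong solution of \eqref{bad}. By Step 4, there is none. \qed

\subsection*{Proof of Corollary \ref{sharp}}

For $\alpha\le1/2$, take $\rho=|\xi-\xi_0|^\alpha$ on $(0,1)$ and
$\rho(0)=\rho(1)=1$. Then $m\{\rho<\varepsilon\}\le3\varepsilon^2$, and $\rho$ is
bounded away from zero near the endpoints. Theorem \ref{main} applies. For
$\alpha>1/2$, apply Theorem \ref{counter}(a). \qed

\end{document}
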